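\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{\textbf{The Reach of Saddle Networks}:\\ Exact Criteria and Optimal Approximation Exponents in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddle networks model a convex-concave function on $\R^d\times\R^d$ by a sum of products of signed convex and concave factors. Warin proved that, for $d=1$, they approximate every target satisfying a mixed Monge condition. We determine in every dimension which targets they approximate, and how fast. For $d=1$, two explicit inequalities are necessary and sufficient, and the optimal error at order $N$ for Lipschitz targets is $N^{-2}$. For general $d$, the exact criterion is a hierarchy of Monge conditions, no finite level of which suffices when $d\ge2$. Every approximable target is then approximated away from the boundary at the rate $N^{-1/2-3/(2d)}$, up to logarithms, with no smoothness assumption. This exponent is optimal whatever factors are used. We also exhibit convex-concave functions for which no saddle network does appreciably better than the zero function.
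\end{abstract}

\section{Introduction}

A learned payoff $f(x,y)$ is often meant to be used in a problem
\[
\min_x\max_y f(x,y),
\]
as in games, robust optimization and control. Convex solvers apply when the model is convex in $x$ and concave in $y$. One way to certify this is to assemble it from elementary pieces, such as a nonnegative convex function of $x$ times a nonnegative concave function of $y$ \cite{JN,DSP}.

The saddle networks of Warin \cite{Warin} are sums of such products and of their mirror images, with factors computed by convex networks \cite{Amos,Chen,ICKAN}. Theorem~1 of \cite{Warin} states that a continuous convex-concave function of two scalar variables is a uniform limit of these sums if $-\partial_{xx}\partial_{yy}f\ge0$. Its proof gives an error $O(1/N)$ with $N$ products for Lipschitz targets. The sign condition is a higher-order convexity in the sense of Popoviciu, for which integral representations are known \cite{KR}. Three questions are left open in \cite{Warin}: what happens in higher dimension, how the error depends on the number of products, and how far the class is from containing all convex-concave functions. Other architectures exist, for example the finite games used by Ortiz for elastic value maps \cite{Ortiz}, but they do not bear on these questions.

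Sums of products of elements of two cones are also studied in quantum information. Positivity under product tests does not characterize them in general \cite{ALPP}, whereas the existence of symmetric extensions of all orders does. The latter is due to Doherty, Parrilo and Spedalieri for matrices \cite{DPS} and to Aubrun, M\"uller-Hermes and Pl\'avala for finite-dimensional cones \cite{AMP}; see also \cite{BL,Zeiss}. Our criterion in higher dimension carries this idea over to cones of convex functions.

The exponent $\frac12+\frac3{2d}$ is known from the approximation of zonoids and of shallow ReLU networks in $d$ variables \cite{BLM,Mat,Siegel}, and we use the reweighting scheme of Matou\v sek and Siegel. Three further difficulties arise here. The target has $2d$ variables, although the exponent involves only $d$. No bound on the factors is given in advance. And a lower bound must hold against factors chosen freely in infinite-dimensional cones, so that parameters cannot be counted directly.

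We answer the three questions. First, in dimension one, we replace the Monge condition by a necessary and sufficient one and improve the rate to the optimal $N^{-2}$. Second, in every dimension, we characterize the approximable functions and find the optimal exponent. Finally, we show that the gap between saddle networks and the full convex-concave cone is as large as it can be.

\section{Theory: Exact Criteria and Rates}

Let $X,Y\subset\R^d$ be convex bodies, that is, compact convex sets with nonempty interior. Targets and factors are continuous, and $\|\cdot\|$ is the sup norm. As in \cite{Warin}, the superscripts $cv$, $cc$, $+$, $-$ stand for convex, concave, nonnegative and nonpositive. The saddle class $\cS_N$ of order $N$ consists of the functions
\[
g(x,y)=\sum_{i=1}^N e_i^{cv,+}(x)\,a_i^{cc,+}(y)+\sum_{i=1}^N e_i^{cv,-}(x)\,a_i^{cv,+}(y)+H(x)+G(y),
\]
with $H$ convex and $G$ concave. We speak of products of the \emph{first} and of the \emph{second kind}. The symmetry $g^*(y,x)=-g(x,y)$ exchanges the two kinds. Put
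\[
E_N(f;X\times Y)=\inf_{g\in\cS_N}\|f-g\|,
\]
where both the class and the norm refer to the indicated domain. We call $f$ \emph{approximable} if $E_N(f;X\times Y)\to0$. Approximable functions form a closed convex cone.

In dimension one we may take $X=Y=[0,1]$. Let $K(s,t)=\min(s,t)-st$, and let $K_x$, $K_y$ denote integration against this kernel in one variable:
\[
K_y\varphi(x,y)=\int_0^1K(y,t)\,\varphi(x,t)\,dt .
\]
For a positive measure $\alpha$ on $\Omega=(0,1)^2$, the inequality $\partial_{xx}f\ge K_y\alpha$ means that $\int f\,\partial_{xx}\varphi\ge\int K_y\varphi\,d\alpha$ for all nonnegative $\varphi\in C_c^\infty(\Omega)$. The same convention applies to $K_x$.

\begin{theorem}[Exact criterion and optimal rate in dimension one]\label{thm:1d}
A function $f\in C([0,1]^2)$ is approximable if and only if the distribution $\sigma=-\partial_{xx}\partial_{yy}f$ is a locally finite signed measure on $\Omega$ whose positive and negative parts satisfy
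\begin{equation}\label{eq:green}
\partial_{xx}f\ge K_y\sigma_+,\qquad -\partial_{yy}f\ge K_x\sigma_- .
\end{equation}
If in addition $f$ is $L$-Lipschitz in each variable, then
\[
E_N(f;[0,1]^2)\le\frac{2L}{(N-1)^2}\qquad(N\ge2).
\]
There are $c>0$ and a Lipschitz convex-concave $f$ with $\sigma\ge0$ such that $E_N(f;[0,1]^2)\ge cN^{-2}$ for all $N\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:1d}, and Appendix~\ref{app:lower} for the last assertion.
\end{proof}

\begin{remark}
If $f$ is convex-concave and $\sigma\ge0$, then $\partial_{xx}f$ is nonnegative and concave in $y$, and \eqref{eq:green} holds automatically. The case $\sigma\le0$ is symmetric. These two cases are Theorem~1 and Corollary~1 of \cite{Warin}.
\end{remark}

To treat all dimensions, we express shape constraints by linear functionals. An \emph{$x$-test} is an evaluation $u\mapsto u(x)$ or a functional
\[
u\mapsto tu(x)+(1-t)u(x')-u(tx+(1-t)x'),\qquad x,x'\in X,\quad t\in[0,1].
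\]
A \emph{$y$-test} is an evaluation on $Y$, or the negative of a functional of the displayed form on $Y$.

\begin{definition}
Let $y_0$ be the centroid of $Y$. A function $p\in C(X\times Y)$ is \emph{$k$-Monge} if there is $P\in C(X\times Y^k)$, symmetric in its last $k$ arguments, such that
\[
P(x,y,y_0,\dots,y_0)=p(x,y),\qquad(\Lambda\otimes\Gamma_1\otimes\dots\otimes\Gamma_k)P\ge0
\]
for every $x$-test $\Lambda$ and all $y$-tests $\Gamma_1,\dots,\Gamma_k$. It is \emph{completely Monge} if it is $k$-Monge for every $k$.
\end{definition}

For $k=1$ this says that $p$ is nonnegative and convex-concave, and that $-(h\cdot\nabla_x)^2(h'\cdot\nabla_y)^2p\ge0$ for all directions $h,h'$. When $d=1$, these are the hypotheses of \cite{Warin} up to an additive constant.

An \emph{inner domain} is a product $X_0\times Y_0$ of convex bodies contained in the interiors of $X$ and $Y$. Set
\[
\gamma=\frac12+\frac3{2d},\qquad \delta_N=N^{-\gamma}(\log N)^{1+3/(2d)} .
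\]
Positive constants $c,C$ depend only on the dimension and the domains.

\begin{theorem}[Saddle approximation in every dimension]\label{thm:main}
For $f\in C(X\times Y)$, the following are equivalent.
\begin{enumerate}
\item[(a)] The function $f$ is approximable on $X\times Y$.
\item[(b)] On every inner domain, $f(x,y)=p(x,y)-q(y,x)$, with $p$ completely Monge on $X_0\times Y_0$ and $q$ completely Monge on $Y_0\times X_0$.
\item[(c)] On every inner domain, $E_N(f;X_0\times Y_0)\le C\|f\|\,\delta_N$ for all $N\ge2$.
\end{enumerate}
In (c), the norm of $f$ is taken on $X\times Y$.
\end{theorem}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
For every inner domain and every $N\ge2$, there is an approximable, completely Monge function $f$ on $X\times Y$ with $\|f\|\le1$ and
\[
E_N(f;X_0\times Y_0)\ge c\,(N\log N)^{-\gamma}.
\]
\end{theorem}

These theorems are proved in Appendices~\ref{app:main} and~\ref{app:lower}.

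\begin{remark}
The margin in (c) cannot be dropped. Let $X=Y$ be the unit ball, $d\ge2$, and take distinct unit vectors $z_1,\dots,z_n$. For small $t>0$, the functions $e_j(x)=(z_j\cdot x-1+t)_+/t$ have disjoint supports, so $f=\sum_je_j(x)(1-e_j(y))\in\cS_n$ has norm $1$. Suppose $g\in\cS_N$ and $\|f-g\|\le1/4$. The functions $g(z_j,\cdot)$ have norm at most $5/4$, are $1/2$-separated, and lie in a space of dimension at most $2N+2$. Comparing volumes gives $n\le6^{2N+2}$. Since $n$ is arbitrary, no rate depending only on $\|f\|$ holds up to the boundary.
\end{remark}

\section{Consequences for Saddle Network Architectures}

A saddle network of order $N$ is an element of $\cS_N$ whose factors and marginals are, up to signs and additive constants, outputs of networks from a convex class $\mathcal C$. The sign constraints are required to hold exactly.

\begin{corollary}
If $\mathcal C$ is dense in the continuous convex functions on every convex body, then the infimum of the errors of saddle networks of order $N$ equals $E_N$. Hence Theorems~\ref{thm:1d}--\ref{thm:lower} hold for these networks.
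\end{corollary}
\begin{proof}
Up to sign, each factor or marginal is a convex function $u$. Choose $\hat u\in\mathcal C$ with $\|u-\hat u\|\le\varepsilon$. Use $\hat u+\varepsilon$ where nonnegativity is required and $\hat u-\varepsilon$ where nonpositivity is required. Then let $\varepsilon\to0$.
\end{proof}

This covers input convex neural networks \cite{Amos,Chen}. The order $N$ counts products, not the neurons inside each factor. In particular, wider or deeper factors cannot overcome our lower bounds.

\section{Test Functions}

The examples below are treated analytically. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin.

\subsection{One-dimensional tests}

\paragraph{Oscillating interaction.}
The function $\lambda(x^2-y^2)+\sin(\pi nx)\sin(\pi ny)$ is convex-concave on $[0,1]^2$ as soon as $\lambda\ge\pi^2n^2/2$. For $n\ge2$ its mixed derivative changes sign, so the theorem of \cite{Warin} does not apply. By \eqref{eq:green}, it is approximable exactly when $\lambda$ is at least some threshold $\lambda_n$. Since $(\sin\pi nt)_\pm$ converges weakly to $1/\pi$ and $\max_s\int_0^1K(s,t)\,dt=1/8$, we have $\lambda_n\sim\pi^3n^4/16$.

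\paragraph{Rational interaction.}
The zero function approximates a target of norm at most one with error at most one. Over the convex-concave cone, saddle networks offer no better guarantee.

\begin{proposition}[Maximal gap]\label{prop:gap}
For $\delta>0$, the function $f_\delta(x,y)=(y-x)/(x+y+\delta)$ is convex-concave on $[0,1]^2$, satisfies $\|f_\delta\|\le1$, and
\[
\lim_{\delta\to0}\ \inf_NE_N(f_\delta;[0,1]^2)=1 .
\]
Consequently, for all convex bodies $X,Y$, the supremum of $\inf_NE_N(f;X\times Y)$ over convex-concave $f$ with $\|f\|\le1$ equals $1$.
\end{proposition}
\begin{proof}
The shape follows from $f_\delta=\frac{2y+\delta}{x+y+\delta}-1=1-\frac{2x+\delta}{x+y+\delta}$. Let $g\in\cS_N$ with $\varepsilon=\|f_\delta-g\|\le1$, and put $w=g(\cdot,0)+2g(\cdot,\frac12)+g(\cdot,1)$, so that $\|w\|\le8$. A nonnegative convex or concave function $a$ satisfies $a\le a(0)+2a(\frac12)+a(1)$. Hence $\Lambda g(\cdot,y)\le\Lambda w$ for every $y$ and every linear functional $\Lambda$ that is nonnegative on convex functions.

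Fix $n$ and write $\delta=q^{2n+2}$ with $q$ small. Set $S_ju=(u(1)-u(q^{2j}))/(1-q^{2j})$. For $1\le j\le n$, the functional $\Lambda_j=S_j-S_{j+1}$ is nonnegative on convex functions, and
\[
\Lambda_ju=u(q^{2j+2})-u(q^{2j})+O(q)\|u\| .
\]
At $y=q^{2j+1}$ we have $f_\delta(q^{2j+2},y)=1-O(q)$ and $f_\delta(q^{2j},y)=-1+O(q)$. Therefore
\[
n(2-2\varepsilon-O(q))\le\sum_{j=1}^n\Lambda_jg(\cdot,q^{2j+1})\le(S_1-S_{n+1})w\le16+O(q).
\]
Thus $\varepsilon\ge1-8/n-O(q)$. Let $\delta\to0$ and then $n\to\infty$.

For general $X,Y$, compose $f_\delta$ with affine maps of $X$ and $Y$ onto $[0,1]$, and restrict any approximant to segments that are mapped onto $[0,1]$.
\end{proof}

\subsection{Higher-dimensional tests}

\paragraph{Smooth interaction with strongly convex marginals.}
Let $X=Y=B_1$, and suppose that $u,v$ and their Hessians have norm at most $1$. With $U=1+|x|^2/2$ and $V=(3-|y|^2)/2$,
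\[
u(x)v(y)+\tfrac34(|x|^2-|y|^2)=\tfrac12(U+u)(V+v)+\tfrac12(U-u)(V-v)+\tfrac14(|x|^2-1)|y|^2-\tfrac32\in\cS_2 .
\]
Now let $\phi=\int\cos(\xi\cdot x+\zeta\cdot y+b)\,d\nu(\xi,\zeta,b)$, with $\kappa=\int(1+|\xi|^2)(1+|\zeta|^2)\,d|\nu|<\infty$. Expanding the cosine into two products shows that $\phi+H+G$ is approximable whenever $H$ and $-G$ are $3\kappa$-strongly convex. This is an explicit sufficient condition for Theorem~\ref{thm:main} in every dimension.

\paragraph{Quartic interaction.}
The direct analogue of the theorem of \cite{Warin} is false for $d\ge2$, even with any finite level of the hierarchy as hypothesis.

\begin{proposition}\label{prop:level}
Let $d\ge2$ and $X=Y=B_{1/2}$. For every $k$, some polynomial of degree four is $k$-Monge but not approximable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:level}.
\end{proof}

\section{Conclusion and perspectives}

A target either stays at a positive distance from all saddle networks, or is approximated on inner domains with error $N^{-1/2-3/(2d)+o(1)}$ or better. The exponent is optimal and exceeds $1/2$ in every dimension. For $d\ge2$ we have not determined the power of the logarithm, nor the growth of the constants with $d$. It would also be useful to have a criterion that is easier to check than the hierarchy for particular families of targets.

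\appendix

\section{Appendix: Proof of the criterion and rate in dimension one}\label{app:1d}

We use the Green representation of a continuous concave, or smooth, function on $[0,1]$:
\begin{equation}\label{eq:rep}
a(y)=(1-y)a(0)+ya(1)+\int_{(0,1)}K(y,t)\,(-a'')(dt).
\end{equation}

\step{Step 1: necessity.}
For $g\in\cS_N$, define the positive measures
\[
\alpha=\sum_i(e_i^{cv,+})''\otimes(-a_i^{cc,+})'',\qquad\beta=\sum_i(e_i^{cv,-})''\otimes(a_i^{cv,+})''.
\]
Applying \eqref{eq:rep} to the nonnegative concave functions $a_i^{cc,+}$ and $-e_i^{cv,-}$ gives
\begin{equation}\label{eq:ab}
-g_{xxyy}=\alpha-\beta,\qquad g_{xx}\ge K_y\alpha,\qquad-g_{yy}\ge K_x\beta .
\end{equation}
Let $g_n\to f$ uniformly, with measures $\alpha_n,\beta_n$. For each compact subset of $\Omega$, some nonnegative test function $\varphi$ has $K_x\varphi\ge1$ and $K_y\varphi\ge1$ on it. By \eqref{eq:ab}, the masses of $\alpha_n,\beta_n$ on that set are bounded. Along a subsequence, these measures converge vaguely to some $\alpha,\beta\ge0$. The integral of a nonnegative continuous function is lower semicontinuous under vague convergence, so \eqref{eq:ab} holds for $f$. Since $\sigma_+\le\alpha$ and $\sigma_-\le\beta$, we obtain \eqref{eq:green}.

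\step{Step 2: smoothing.}
Conversely, assume \eqref{eq:green}. For $0<r<1$, take a probability density $\rho\in C_c^\infty((0,1-r)^2)$. For $(x,y)\in[0,1]^2$, put $\varphi_{x,y}=\rho(\cdot-rx,\cdot-ry)$ and
\[
\tilde f(x,y)=\int f\varphi_{x,y},\qquad\alpha(x,y)=r^4\!\int\varphi_{x,y}\,d\sigma_+,\qquad\beta(x,y)=r^4\!\int\varphi_{x,y}\,d\sigma_- .
\]
These functions are smooth on the closed square, and $-\tilde f_{xxyy}=\alpha-\beta$.

For $0\le z\le1-r$ we have $K(z+rt,z+ry)\ge rK(t,y)$. Indeed, for $t\le y$ the left side is at least $t(1-y)(z+r)(1-z)$, and $(z+r)(1-z)\ge r$. The substitution $z=t'-rt$ now gives
\[
K_y\varphi_{x,y}(x',t')=\int K(t',z+ry)\rho(x'-rx,z)\,dz\ge r^2\int_0^1K(y,t)\varphi_{x,t}(x',t')\,dt .
\]
Testing \eqref{eq:green} with $\varphi_{x,y}$ yields $\tilde f_{xx}\ge K_y\alpha$, and likewise $-\tilde f_{yy}\ge K_x\beta$. As $r\to1$, $\tilde f\to f$ uniformly, and the Lipschitz constants of $\tilde f$ do not exceed those of $f$. It therefore suffices to prove the error bound when $f$ satisfies \eqref{eq:ab} with $f,\alpha,\beta$ smooth and $\alpha,\beta\ge0$.

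\step{Step 3: splitting.}
Set
\[
f^+=(1-x)f(0,y)+xf(1,y)-K_xK_y\alpha,\qquad f^-=f-f^+.
\]
Then $f^+_{xx}=K_y\alpha\ge0$ and $f^-_{xx}\ge0$. Also $-f^+_{xxyy}=\alpha$ and $f^-_{xxyy}=\beta$. Since $f^-$ vanishes at $x=0$ and $x=1$, \eqref{eq:rep} gives $-f^-_{yy}=K_x\beta\ge0$. Hence $-f^+_{yy}=-f_{yy}-K_x\beta\ge0$. So $f^+$ and $f^-$ are convex-concave and satisfy opposite Monge conditions.

\step{Step 4: adapted interpolation.}
We use the tent decomposition of \cite{Warin} on a nonuniform grid. We may assume $L>0$. As $-f^+_{yy}$ is nonnegative, convex in $x$, and at most $-f_{yy}$,
\[
0\le-f^+_{yy}(x,y)\le w(y):=-f_{yy}(0,y)-f_{yy}(1,y),\qquad\int_0^1w\le4L .
\]
Let $n=N-1$. Choose knots $0=y_0<\dots<y_n=1$ so that each cell $I$ satisfies $|I|+\frac1{4L}\int_Iw\le2/n$. Piecewise affine interpolation of $f^+$ in $y$ has error at most $\frac{|I|}4\int_Iw\le L/n^2$ on $I$. If $\eta_j$ are the nodal hat functions, the interpolant is
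\[
(1-y)f^+(x,0)+yf^+(x,1)+\sum_{j=1}^{n-1}e_j(x)K(y,y_j),\qquad e_j(x)=-\int_0^1\eta_j(t)f^+_{yy}(x,t)\,dt .
\]
Each $e_j$ is nonnegative and convex. After adding a large constant to $f^+(x,0)$ and $f^+(x,1)$, the interpolant becomes a sum of $N$ products of the first kind, minus that constant. The same argument for $(f^-)^*$ approximates $f^-$ within $L/n^2$ by $N$ products of the second kind and a constant. The total error is at most $2L/n^2$. \qed

\section{Appendix: Proof of the theorem in every dimension}\label{app:main}

Write $\|u\|_{\Lip}$ for the sum of the sup norm and the Lipschitz constant. If $u$ is convex or concave on $X$, and $X_1$ is a convex body in the interior of $X$, the standard interior estimate \cite[Section~6.3]{EG} reads
\begin{equation}\label{eq:int}
\|u\|_{\Lip(X_1)}\le C\int_X|u| .
\end{equation}
Let $I(u)$ be the mean of $u$ on $X$, and $J(u)=I(u)-u(x_0)$, where $x_0$ is the centroid. If $u$ is convex and $T$ is an affine support at $x_0$, then $u-T\ge0$ has mean $J(u)$. Hence
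\begin{equation}\label{eq:J}
\|u-T\|_{\Lip(X_1)}\le CJ(u).
\end{equation}
The same notation is used on $Y$.

We also need a \emph{dilation principle}: if $f\in C(X\times Y)$ is approximable on every inner domain, then it is approximable. Indeed, $f(x_0+r(x-x_0),y_0+r(y-y_0))$ is then approximable on $X\times Y$ for $0<r<1$, and it tends uniformly to $f$ as $r\to1$.

\subsection{Normalization lemma}

\begin{lemma}\label{lem:norm}
On an inner domain, every $g\in\cS_M$ defined on $X\times Y$ is a finite sum of products $e_ia_i$ of the two kinds with
\[
\sum_i\|e_i\|_{\Lip(X_0)}\|a_i\|_{\Lip(Y_0)}\le C\|g\| .
\]
The constant does not depend on $M$.
\end{lemma}
\begin{proof}
\textbf{Step 1: curvature bounds.}
Assume $\|g\|\le1$. For large $t$, write $H=(H+t)\cdot1+(-t)\cdot1$ and $G=1\cdot(G+t)+(-t)\cdot1$. Then $g=\sum_ie_ia_i$ is a sum of products of the two kinds. On each of them, $J\otimes I$ is nonnegative and $I\otimes J$ is nonpositive. Thus
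\begin{equation}\label{eq:budget}
\sum_iJ(e_i)I(a_i)\le2,\qquad\sum_i|I(e_i)|\,|J(a_i)|\le2 .
\end{equation}

\step{Step 2: removing affine parts.}
Let $u$ be convex or concave, of constant sign $s\in\{-1,1\}$ on $X$. We claim that $u=\ell+\tilde u$, where $\ell$ is affine, $s\ell\ge0$ and $s\tilde u\ge0$ on $X_0$, and
\[
\|\tilde u\|_{\Lip(X_0)}\le C|J(u)|,\qquad\|\ell\|_{\Lip(X_0)}\le C|I(u)| .
\]
By negation, assume that $u$ is convex. Choose $r>0$ with $X_1=X_0+B_r$ in the interior of $X$. By \eqref{eq:J}, there is an affine $T$ with $s(u-T)\ge0$ on $X_1$ and $\|u-T\|_{\Lip(X_1)}\le C_1J(u)$; when $s=-1$, raise the support by a constant.

If $sT\ge0$ on $X_0$, take $\ell=T$. Otherwise $sT(x_1)<0$ at some $x_1\in X_0$, while $sT\ge-C_1J(u)$ on $x_1+B_r$. Then $|T(x_1)|+r|\nabla T|\le C_1J(u)$, so $\|u\|_{\Lip(X_0)}\le CJ(u)$, and we take $\ell=0$. In both cases $|\ell|\le|u|$ on $X_0$, and \eqref{eq:int} gives the bound on $\ell$.

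\step{Step 3: conclusion.}
Split $e_i=\ell_i+\tilde e_i$ and $a_i=m_i+\tilde a_i$ in this way. Then
\[
e_ia_i=\ell_im_i+\tilde e_ia_i+\ell_i\tilde a_i .
\]
The last two products have the same kind as $e_ia_i$. By \eqref{eq:int} and \eqref{eq:budget}, their products of norms sum to at most $C$. The bi-affine remainder $\sum_i\ell_im_i$ is therefore bounded by $C$ on $X_0\times Y_0$. Expand it in the tensor product of two fixed bases of affine functions, positive on $X_0$ and $Y_0$ respectively. The coefficients are bounded, and each term is of the first or second kind according to its sign.
\end{proof}

\subsection{Reduction of the number of products}

The next lemma is stated for an arbitrary vector $b$ so that it can be applied twice, with the partitions in $y$ adapted to each vector produced in $x$. The partitions use Minty's parametrization \cite{Minty}, in the spirit of Dudley's approximation of convex bodies \cite{Dudley}. We write $|\cdot|$ for the Euclidean norm.

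\begin{lemma}\label{lem:exp}
Let $u_1,\dots,u_M$ be convex with $\|u_i\|_{\Lip(X_0)}\le1$, and let $b\in\R^M$. There are sets $D_j(u,b)\subset\R^M$, $j\ge0$, each consisting of at most $C2^{jd}$ vectors of norm at most $C2^{-3j/2}|b|$, such that for every $x\in X_0$
\[
(b_iu_i(x))_i=\sum_{j\ge0}z_j(x),\qquad z_j(x)\in\operatorname{conv}(\pm D_j(u,b)).
\]
\end{lemma}
\begin{proof}
Assume $|b|=1$. Each $u_i$ has a convex $1$-Lipschitz extension to $\R^d$, so we can select subgradients $p_i(x)$ with $|p_i(x)|\le1$. Put $\bar p=\sum_ib_i^2p_i$. The cells of level $j$ are the nonempty preimages in $X_0$ of the half-open dyadic cubes of side $2^{-j}$ under $x\mapsto x+\bar p(x)$. They form nested partitions with at most $C2^{jd}$ cells. Two points of one cell satisfy
\[
|x-x'|^2+2(\bar p(x)-\bar p(x'))\cdot(x-x')\le d\,4^{-j},
\]
and both terms on the left are nonnegative.

Pick a point $x_A$ in each cell $A$, and set $T_A(x)=\bigl(b_i[u_i(x_A)+p_i(x_A)\cdot(x-x_A)]\bigr)_i$. For $x\in A$, the remainder $r_i=u_i(x)-u_i(x_A)-p_i(x_A)\cdot(x-x_A)$ obeys
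\[
0\le r_i\le(p_i(x)-p_i(x_A))\cdot(x-x_A)\le2|x-x_A| .
\]
Consequently
\[
|(b_iu_i(x))_i-T_A(x)|^2\le2|x-x_A|\sum_ib_i^2r_i\le C8^{-j}.
\]

Let $S_A=T_A-T_{A'}$, where $A'$ is the parent of $A$, and $S_A=T_A$ at level $0$. This affine map has norm at most $C2^{-3j/2}$ at every point of $\overline A$. The sum of $S_A(x)$ over the cells containing $x$ is $(b_iu_i(x))_i$.

Choose a simplex with vertices in $\overline A$ and of maximal volume in the affine hull of $A$. By Cramer's rule, all points of $A$ have barycentric coordinates in $[-1,1]$. We may thus take for $D_j(u,b)$ the vectors $(d+1)S_A(\xi)$, where $A$ has level $j$ and $\xi$ is a vertex of its simplex.
\end{proof}

We use the partial coloring theorem of Lovett and Meka \cite[Theorem~4]{LM} in the following form.
\begin{quote}
If countably many $z_l\in\R^m$ and $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le m/16$, then some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot z_l|\le c_l|z_l|$ for all $l$.
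\end{quote}
Their statement has finitely many vectors and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

\begin{lemma}\label{lem:sparse}
Let $u_i,v_i$ be finitely many convex functions with $\|u_i\|_{\Lip(X_0)}\le1$ and $\|v_i\|_{\Lip(Y_0)}\le1$, and let $w$ be a probability vector. For $N\ge2$ there is a probability vector $w'$ with at most $N$ nonzero entries such that
\[
\Bigl|\sum_i(w_i-w_i')u_i(x)v_i(y)\Bigr|\le C\delta_N\quad\text{on }X_0\times Y_0 .
\]
\end{lemma}
\begin{proof}
By enlarging $C$, we may assume that $N$ is large. Suppose that $w$ has $M>N$ nonzero entries.

\step{Step 1: double expansion.}
The set $S=\{i:0<w_i\le2/M\}$ has at least $M/2$ elements, and $b=(w_i)_{i\in S}$ has norm at most $2M^{-1/2}$. Restrict both families to $S$ and put
\[
Z_n=\bigcup_{j+k=n}\ \bigcup_{z\in D_j(u,b)}D_k(v,z).
\]
This set has at most $C(n+1)2^{nd}$ vectors, of norm at most $C2^{-3n/2}M^{-1/2}$. Expanding first in $x$ and then in $y$ gives, for all $\chi\in\R^S$,
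\begin{equation}\label{eq:chain}
\Bigl|\sum_{i\in S}\chi_iw_iu_i(x)v_i(y)\Bigr|\le\sum_{n\ge0}(n+1)\max_{z\in Z_n}|\chi\cdot z| .
\end{equation}

\step{Step 2: partial coloring.}
Let $n_0$ be the largest integer with $(n_0+1)2^{n_0d}\le c_0M$. Assign the threshold $0$ to $b$ and to the vectors of $Z_n$ for $n\le n_0$. Assign the threshold $4\sqrt{d(n-n_0)}$ to those of $Z_n$ for $n>n_0$. Then $\sum_le^{-c_l^2/16}\le C(n_0+1)2^{n_0d}\le M/32$ if $c_0$ is small enough.

For the resulting $\chi$, we have $\chi\cdot b=0$, and \eqref{eq:chain} is at most
\[
CM^{-1/2}\sum_{n>n_0}(n+1)\sqrt{n-n_0}\,2^{-3n/2}\le CM^{-1/2}(n_0+1)2^{-3n_0/2}\le C\delta_M .
\]
Here we used $n_0\le C\log M$ and $2^{n_0d}\ge cM/\log M$.

\step{Step 3: iteration.}
Changing the sign of $\chi$ if necessary, at least $M/8$ of its coordinates equal $-1$. Replace $w_i$ by $(1+\chi_i)w_i$ for $i\in S$. This gives a probability vector with at most $7M/8$ nonzero entries, at a cost $C\delta_M$. Repeat until at most $N$ remain. Since $\gamma>1/2$, we have $\delta_M\le C(N/M)^{1/2}\delta_N$ for $M\ge N$, so the costs sum to at most $C\delta_N$.
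\end{proof}

\subsection{Completely Monge functions}

Choose $\tau\in(0,1)$ so small that for each $y\in Y$ there is $y'\in Y$ with $y_0=\tau y+(1-\tau)y'$. The functionals
\[
\Gamma_y^1v=\tau v(y),\qquad\Gamma_y^0v=v(y_0)-\tau v(y)
\]
are then nonnegative combinations of $y$-tests, and their sum is evaluation at $y_0$. In particular,
\begin{equation}\label{eq:tau}
0\le a\le a(y_0)/\tau\quad\text{for every nonnegative concave }a .
\end{equation}
The next proof is an exchangeability argument of de Finetti type; compare \cite{BL,AMP}.

\begin{lemma}\label{lem:df}
A completely Monge function $p$ is approximable.
\end{lemma}
\begin{proof}
\textbf{Step 1: conditioning.}
Fix dense sequences $(x_j)_{j\ge1}$ in $X$ and $(y_l)_{l\ge1}$ in $Y$. Given $n$, let $m=n^4$ and take an extension $P$ of order $k=(n+1)m$. Call its first $m$ arguments in $Y$ free, and index the others by $(l,r)$ with $1\le l\le n$ and $1\le r\le m$.

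For $\omega\in\{0,1\}^{n\times m}$, apply $\Gamma_{y_l}^{\omega_{lr}}$ in each argument $(l,r)$, and set the free arguments to $(y,y_0,\dots,y_0)$. This defines nonnegative convex-concave functions $p_\omega(x,y)$ with $\sum_\omega p_\omega=p$. Put $e_\omega=p_\omega(\cdot,y_0)$ and $\bar\omega_l=m^{-1}\sum_r\omega_{lr}$.

\step{Step 2: a variance bound.}
Fix $x$ and $l$. In the $r$th free argument apply instead $\Gamma_{y_l}^{\xi_r}$, with $\xi\in\{0,1\}^m$. We obtain nonnegative weights $\pi(\xi,\omega)$ of total mass $p(x,y_0)$. By symmetry of $P$,
\[
\sum_\xi\pi(\xi,\omega)=e_\omega(x),\qquad\sum_\xi\xi_r\pi(\xi,\omega)=\tau p_\omega(x,y_l).
\]
For each $r$, exchanging $\xi_r$ and $\omega_{lr}$ preserves $\pi$. The variables $\xi_r-\omega_{lr}$ are therefore orthogonal in $L^2(\pi)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:var}
\sum_\omega|\tau p_\omega(x,y_l)-\bar\omega_le_\omega(x)|\le\int\Bigl|\frac1m\sum_r(\xi_r-\omega_{lr})\Bigr|\,d\pi\le\frac{\|p\|}{\sqrt m}.
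\end{equation}

\step{Step 3: convergence.}
Set
\[
a_\omega=\frac{\sum_{j\le n}p_\omega(x_j,\cdot)}{\sum_{j\le n}e_\omega(x_j)},\qquad g_n=\sum_\omega e_\omega a_\omega,
\]
with $a_\omega=0$ if the denominator vanishes. Then $g_n$ is a sum of products of the first kind, and $0\le g_n\le\|p\|/\tau$ by \eqref{eq:tau}. For $j,l\le n$,
\[
e_\omega(x_j)\,|\tau a_\omega(y_l)-\bar\omega_l|\le\sum_{j'\le n}|\tau p_\omega(x_{j'},y_l)-\bar\omega_le_\omega(x_{j'})| .
\]
With \eqref{eq:var}, this gives $|g_n-p|(x_j,y_l)\le(n+1)\|p\|/(\tau n^2)$. By \eqref{eq:int}, the $g_n$ are uniformly Lipschitz on every inner domain, so they converge to $p$ uniformly there. The dilation principle finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (a), take saddle-class functions $g_n\to f$, and fix an inner domain. Apply Lemma~\ref{lem:norm} to $g_n$.

Normalize the factors, change the sign of the concave ones, and apply Lemma~\ref{lem:sparse} separately to the products of each kind. The new weights are nonnegative, so each product keeps its kind. We get $E_N(g_n;X_0\times Y_0)\le C\|g_n\|\delta_N$, and (c) follows as $n\to\infty$.

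For (b), let $p_n=\sum_ie_ia_i$ collect the nonzero products of the first kind given by Lemma~\ref{lem:norm}. Along a subsequence, $p_n\to p$ uniformly on $X_0\times Y_0$, by Arzel\`a--Ascoli. Let $y_0$ and $\tau$ now refer to $Y_0$. The function
\begin{equation}\label{eq:ext}
P_n(x,y_1,\dots,y_k)=\sum_ie_i(x)\,\frac{a_i(y_1)\cdots a_i(y_k)}{a_i(y_0)^{k-1}}
\end{equation}
shows that $p_n$ is $k$-Monge. By \eqref{eq:tau}, its sup norm and its Lipschitz constant in each variable are at most $C\tau^{1-k}\|g_n\|$. A subsequential limit shows that $p$ is $k$-Monge, for every $k$. The same argument for $(g_n-p_n)^*$ shows that $q=(f-p)^*$ is completely Monge.

Conversely, (c) implies that $f$ is approximable on every inner domain. So does (b), by Lemma~\ref{lem:df} applied to $p$ and $q$. In both cases the dilation principle gives (a). \qed

\section{Appendix: Proofs of the lower bounds}\label{app:lower}

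\subsection{Two rigidity lemmas}

\begin{lemma}\label{lem:second}
Suppose that $f(0,\cdot)=0$ and $E_N(f;B_R\times B_R)<\varepsilon$. There are smooth convex functions $u_i\ge0$ and $v_i$ on $B_{0.9R}$, and a continuous function $A(x,y)$ affine in $y$, such that
\[
\Bigl|f(x,y)+\sum_{i=1}^Nu_i(x)v_i(y)-A(x,y)\Bigr|\le C\varepsilon\quad\text{on }B_{0.9R}\times B_{0.9R}.
\]
\end{lemma}
\begin{proof}
Write an approximant as $g=H-\sum_{i=1}^Nu_iv_i-\sum_{i=0}^Nc_ib_i$. Here $u_i\ge0$, $v_i$ and $b_i$ are convex, $c_i\ge0$ is concave, and $c_0=1$, $b_0=-G$. Applying $J$ to $-g(0,\cdot)$ gives $\sum_ic_i(0)J(b_i)\le2\varepsilon$. Moreover $c_i(x)\le c_i(x)+c_i(-x)\le2c_i(0)$. By \eqref{eq:J}, replacing every $b_i$ by an affine support at $0$ changes $g$ by at most $C\varepsilon$ on the smaller domain. Finally, mollify $u_i$ and $v_i$.
\end{proof}

\begin{lemma}\label{lem:hinge}
For $w$ smooth and convex near $B_5$, put
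\[
\rho(w)=\min_{|\nu|=1,\ |t|\le2}\int_{B_5}(\nu\cdot z-t)^2\Delta w(z)\,dz .
\]
There are affine functions $T^\pm$, tangent to $w$ at points of $B_5$, with $\|w-\max(T^+,T^-)\|_{L^1(B_1)}\le C\rho(w)$.
\end{lemma}
\begin{proof}
Take a minimizer $(\nu,t)$ and let $D=\{x\in B_1:\nu\cdot x\ge t\}$. For $x\in D$ and $\xi\in4\nu+B_1$, the point $z_s=(1-s)\xi+sx$, $0\le s\le1$, lies in $B_5$ and satisfies $\nu\cdot z_s-t\ge1-s$. If $T_\xi$ is the tangent at $\xi$, Taylor's formula gives
\[
0\le w(x)-T_\xi(x)\le36\int_0^1(1-s)\Delta w(z_s)\,ds .
\]
Integrate in $x$ and $\xi$. For fixed $s$, change variables from $x$ to $z_s$ if $s\ge1/2$, and from $\xi$ to $z_s$ otherwise. The Jacobian factor is at most $2^d$, so
\[
\iint(w-T_\xi)(x)\,dx\,d\xi\le C\int_{B_5}\Delta w(z)\int_0^1(1-s)\mathbf 1_{\{1-s\le\nu\cdot z-t\}}\,ds\,dz\le C\rho(w).
\]
Thus some tangent $T^+$ has $\int_D(w-T^+)\le C\rho(w)$. Repeat with $(-\nu,-t)$ to obtain $T^-$. Both tangents lie below $w$, and the claim follows.
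\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and of the last assertion of Theorem~\ref{thm:1d}}

The argument only uses $X_0\subset X$ and $Y_0\subset Y$, so it also applies to the whole domain. After affine changes of $x$ and $y$, assume $B_{10}\subset X_0\cap Y_0$ and $X\cup Y\subset B_R$.

\step{Step 1: the targets.}
Fix smooth nonnegative cutoffs $\psi$ and $\eta$, supported in $B_8$ and $B_2$, and equal to $1$ on $B_5$ and $B_{3/2}$ respectively. The functional $m(v)=\int v\,\Delta\eta$ is nonnegative on convex functions and vanishes on affine ones.

For $\theta=(\omega,t)\in\Theta=S^{d-1}\times[0,1]$, let $h_\theta(x)=(\omega\cdot x-t)_+$. Its Hessian is $\omega\omega^\top$ times surface measure on $\{\omega\cdot x=t\}$, so $m(h_\theta)\ge c$. For a positive measure $\mu$ on $\Theta$ of mass at most $1$, define
\[
f_\mu(x,y)=\int h_\theta(x)\bigl(R+1-h_\theta(y)\bigr)\frac{d\mu(\theta)}{m(h_\theta)},\qquad F_\mu(x)=\int h_\theta(x)\,d\mu(\theta).
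\]
Then $\|f_\mu\|_{\Lip}\le C$, $f_\mu(0,\cdot)=0$, and $m(f_\mu(x,\cdot))=-F_\mu(x)$. Riemann sums show that $f_\mu$ is approximable. The integral form of \eqref{eq:ext} shows that it is completely Monge.

\step{Step 2: good factors are nearly hinges.}
Suppose $E_N(f_\mu;X_0\times Y_0)<\varepsilon\le1$, and apply Lemma~\ref{lem:second} on $B_{10}\times B_{10}$. Put $w_i=m(v_i)u_i\ge0$. Applying $m$ in $y$ gives
\[
\Bigl|F_\mu-\sum_iw_i\Bigr|\le C\varepsilon\quad\text{on }B_9 .
\]
By \eqref{eq:int}, it follows that $\sum_i\|w_i\|_{\Lip(B_5)}\le C$.

With derivatives taken in the sense of distributions, define
\[
W(\phi)=\iint\psi(x)\eta(y)\sum_{k,l}(x_k-y_k)(x_l-y_l)\,\Delta_x\partial_{y_k}\partial_{y_l}\phi .
\]
Integration by parts gives $|W(\phi)|\le C\sup_{B_9\times B_9}|\phi|$. The functional $W$ vanishes on functions affine in $y$. It also vanishes on $h_\theta(x)h_\theta(y)$, because $\omega\cdot(x-y)=0$ when $x$ and $y$ both lie on the hyperplane of $h_\theta$. Hence $W(f_\mu)=0$, and so $\sum_iW(u_i\otimes v_i)\le C\varepsilon$.

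Write $D^2v_i(y)=\sum_k\lambda_k\nu_k\nu_k^\top$ with $\lambda_k\ge0$ and $|\nu_k|=1$. Since $|\nu_k\cdot y|\le2$ on the support of $\eta$,
\[
W(u_i\otimes v_i)=\int\eta(y)\sum_k\lambda_k\int\psi(x)\bigl(\nu_k\cdot(x-y)\bigr)^2\Delta u_i(x)\,dx\,dy\ge m(v_i)\rho(u_i)=\rho(w_i).
\]
Lemma~\ref{lem:hinge} now yields affine functions $T_i^\pm$, with coefficients bounded by $C$, such that
\begin{equation}\label{eq:relu}
\Bigl\|F_\mu-\sum_{i=1}^N\max(T_i^+,T_i^-)\Bigr\|_{L^1(B_1)}\le C\varepsilon .
\end{equation}

\step{Step 3: dimension one.}
Take for $\mu$ the Lebesgue measure on $\{1\}\times[0,1]$, so that $F_\mu(x)=x^2/2$ on $[0,1]$. The sum in \eqref{eq:relu} is affine on each of at most $N+1$ intervals that partition $[0,1]$. The error on an interval of length $\ell$ is at least $c\ell^3$. Hence $\varepsilon\ge c(N+1)^{-2}$, which completes the proof of Theorem~\ref{thm:1d}.

\step{Step 4: a large separated family.}
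From here on we follow the entropy method for shallow networks \cite{SX} and the Sobolev embedding of \cite{MSX}; we include the details. Let $s=(d+3)/2=\gamma d$.

For real $\Phi\in C_c^\infty(\R^d)$, Fourier inversion in polar coordinates gives
\[
\Phi(x)=\int_{S^{d-1}}\phi_\omega(\omega\cdot x)\,d\omega,\qquad\phi_\omega(t)=\frac1{2(2\pi)^d}\int_\R\hat\Phi(r\omega)e^{irt}|r|^{d-1}\,dr .
\]
By Plancherel, $\iint|\phi_\omega''|^2\,dt\,d\omega\le C\|\Phi\|_{H^s}^2$. If $\Phi$ vanishes near $0$, Taylor's formula and $\phi_{-\omega}(-t)=\phi_\omega(t)$ give
\[
\Phi=2\int_\Theta h_{(\omega,t)}\,\phi_\omega''(t)\,d\omega\,dt\quad\text{on }B_1 .
\]
If moreover $\|\Phi\|_{H^s}$ is below a small constant, then $\Phi=F_\mu-F_{\mu'}$ on $B_1$, with $\mu,\mu'$ positive and of mass at most $1$.

Place in $B_1\setminus\{0\}$ disjointly supported translates $\varphi_1,\dots,\varphi_{n^d}$ of $\varphi(n\,\cdot)$, where $\varphi$ is a fixed smooth bump with small support. For $\xi\in\{0,1\}^{n^d}$, put $\Phi_\xi=c_1n^{-s}\sum_k\xi_k\varphi_k$. Then $\|\Phi_\xi\|_{H^j}\le Cc_1n^{j-s}$ for $j=0$ and $j=d+3$. By Cauchy--Schwarz, $\|\Phi_\xi\|_{H^s}\le Cc_1$, and we fix $c_1$ small enough for the representation above.

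By Hoeffding's inequality, a Hamming ball of radius $n^d/4$ contains a fraction at most $e^{-n^d/8}$ of all $\xi$. A greedy choice gives at least $e^{n^d/8}$ functions $\Phi_\xi$ at mutual $L^1(B_1)$ distances at least $c_2n^{-s}$.

\step{Step 5: counting.}
Suppose that $E_N(f_\mu;X_0\times Y_0)<c_3n^{-s}$ for all $\mu$, and put $\delta=c_2n^{-s}/5$. If $c_3$ is small enough, each $\Phi_\xi$ lies within $\delta$ of a difference of two sums of the form \eqref{eq:relu}. These differences are described by $4(d+1)N$ bounded coefficients, so they have a $\delta$-net in $L^1(B_1)$ with at most $(CN/\delta)^{4(d+1)N}$ elements. Distinct members of the separated family need distinct net points. Therefore
\[
n^d/8\le4(d+1)N\log(CNn^s).
\]
This is false for $n=\lceil(C'N\log N)^{1/d}\rceil$ with $C'$ large. For this $n$, some $\mu$ satisfies
\[
E_N(f_\mu;X_0\times Y_0)\ge c_3n^{-s}\ge c(N\log N)^{-\gamma}.
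\]
Dividing $f_\mu$ by a constant proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:level}}\label{app:level}

Let $\omega_\theta=(\cos\theta,\sin\theta,0,\dots,0)$. For $t\ge0$, put
\[
Q_\theta(y)=(\omega_\theta\cdot y)^2-t(\omega_{\theta+\pi/2}\cdot y)^2,\qquad p(x,y)=\int_0^{2\pi}(\omega_\theta\cdot x)^2\bigl(1-Q_\theta(y)\bigr)\,d\theta .
\]

\step{Step 1: an extension.}
Take $P=\int_0^{2\pi}(\omega_\theta\cdot x)^2\prod_{j=1}^k(1-Q_\theta(y_j))\,d\theta$. Up to nonnegative factors independent of $\theta$, an $x$-test turns $(\omega_\theta\cdot x)^2$ into $(\omega_\theta\cdot h)^2$, and a $y$-test turns $1-Q_\theta$ into $1-Q_\theta(y)$ or $Q_\theta(h')$. Here $y\in B_{1/2}$, and $h,h'$ are unit vectors in the plane of the first two coordinates.

The resulting integrals depend continuously on $t$ and on parameters that range over a compact set. They are strictly positive at $t=0$, hence all positive for small $t>0$. For such $t$, the polynomial $p$ is $k$-Monge.

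\step{Step 2: an obstruction.}
Let $\psi$ be a smooth probability density supported in $B_{1/4}$, and set
\[
V(\phi)=\iint\psi(x)\psi(y)\bigl[\Delta_x\Delta_y-(\nabla_x\cdot\nabla_y)^2\bigr]\phi .
\]
This functional is bounded for the sup norm on $B_{1/4}\times B_{1/4}$ and vanishes on functions affine in $y$. It is nonnegative on $u\otimes v$ for smooth convex $u,v$, since $\operatorname{tr}(MM')\le\operatorname{tr}M\operatorname{tr}M'$ for positive semidefinite matrices.

If $E_N(p;X\times Y)<\varepsilon$, Lemma~\ref{lem:second} therefore gives $V(p)\le C\varepsilon$. On the other hand,
\[
V(p)=-2\pi\bigl(4(1-t)-4\bigr)=8\pi t .
\]
Thus $E_N(p;X\times Y)\ge ct$ for every $N$. \qed

\end{document}
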